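# When a Little Extra Budget Makes Strategies Natural: Fixed-Parameter Synthesis with Observable States and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic HumanATL[F] asks what a coalition can achieve with a short list of rules and non-refillable budgets. The two restrictions conflict, since an agent that must not overspend has to keep track of its expenses. We show that an arbitrarily small budget margin largely removes this conflict.

Consider a model with $n$ states and $d$ budgets, where costs are charged until the goal is settled. Assume that the atoms distinguish the states and that each state reveals the cost of the last move. We prove that every truth degree that an *arbitrary* strategy enforces for a next, until or release goal is also enforced, with budgets multiplied by $1+\varepsilon$, by a natural strategy with recall of complexity $f(d,\varepsilon)\cdot n^{O(1)}$. The exponent is an absolute constant, and the bound does not depend on the magnitude of the costs. A randomized algorithm builds the strategy in fixed-parameter time. Without the two observability assumptions, we obtain a deterministic fixed-parameter approximation scheme for unrestricted strategies.

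The margin is necessary: with exact budgets, two agents may need complexity $2^{\Omega(n)}$. The factor $f$ must be at least $(1/\varepsilon)^{\Omega(d)}$, and finite-state controllers admit no bound of the same form.

## 1 INTRODUCTION

Logics for Multi-Agent Systems in the tradition of ATL (Alur, Henzinger, and Kupferman 2002) credit a coalition with an ability as soon as some strategy achieves the goal, however intricate that strategy is. *Natural strategies* (Jamroga, Malvone, and Murano 2019) give a more demanding notion of ability: the strategy must be a list of guarded actions of total size at most $k$. Aruta, Improta, Malvone, and Murano (2025) add fuzzy goals and non-refillable budgets, and obtain the logic HumanATL[F].

Their framework rests on the premise that simple rules remain useful when resources are scarce. This premise needs justification. Without budgets, memoryless strategies suffice for ATL goals. With one battery per agent, the right move may depend on the remaining charge of every agent, and a rule can learn these charges only by matching a regular expression against the history. There is also an algorithmic obstacle, since their procedure enumerates candidate strategies. We therefore ask two questions. How much ability does a resource-bounded coalition lose by being confined to small natural strategies? Can such strategies be found without enumeration?

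**Our Contribution.** We answer both questions when the budgets may be exceeded by a factor $1+\varepsilon$. Let $n$ be the number of states and $d$ the number of budgets. Throughout, costs are charged until the goal is settled.

- Our main result (Theorem 2) concerns *transparent* models, where the atoms identify the state and the state reveals the cost of the last move. With the margin, natural strategies of complexity $2^{O((d\log(d/\varepsilon))^3)}n^{19}$ enforce every degree that arbitrary strategies enforce without it. They can be synthesized in randomized fixed-parameter time.
- For all models, a degree lying between the unrestricted values with and without the margin can be computed deterministically, in time $(d/\varepsilon)^{O(d)}$ times a fixed polynomial (Theorem 1).
- Neither the margin nor an exponential dependence on $d$ can be removed from the bound on strategy complexity (Theorem 3).

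By a streaming lower bound of Wang (2024), finite-state controllers may need $(n/d)^{\Omega(d)}$ memory states for the same task (Proposition 2). Prioritized rules therefore have a real advantage over explicit automata. In our construction, each guard estimates a single weighted sum of the expenses, and the order of the rules combines the estimates.

**Related Works.** Resource bounds were added to ATL by Alechina et al. (2010). Games with several nonnegative costs were studied by Brázdil et al. (2012) and by Brihaye and Goeminne (2023). The latter show that reaching a target within given budgets is PSPACE-complete, and pseudo-polynomial for fixed $d$. Combined with standard cost rounding (Papadimitriou and Yannakakis 2000), this gives time and memory $(n/\varepsilon)^{O(d)}$. Turning the resulting automata into guards by generic methods causes a further superpolynomial blow-up, which is unavoidable in general even for finite languages (Gruber and Johannsen 2008; Cseresnyes and Seiwert 2021). Recent work on natural strategies attacks the enumeration problem with neuro-symbolic methods (Aruta et al. 2026). We know of no earlier polynomial bound for natural strategies in our setting, even for fixed $d$ and $\varepsilon$, and of no earlier fixed-parameter approximation scheme for these games.

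Our proofs borrow several ideas. Steering by a nearby guide point is the extremal shift principle of Krasovskii and Subbotin (1988); see Averboukh (2016) for stochastic guides. The quadratic penalty is that of the doubling-of-variables argument of Crandall and Lions (1984). Our random expressions are in the spirit of Valiant (1984) and use the midpoint recursion of Ehrenfeucht and Zeiger (1976).

**Outline.** Section 2 fixes the models and strategies, and Section 3 the logic. Section 4 gives the approximation scheme. Section 5 proves the main theorem. Section 6 contains the lower bounds, and Section 7 closes with open questions.

## 2 PRELIMINARIES

Vectors are compared componentwise, and $x\le t$ for a number $t$ means that every entry of $x$ is at most $t$. We write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$-norm.

### 2.1 Resource-Bounded Fuzzy Concurrent Game Structures

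**Definition 1.** An *rfCGS* $G$ consists of:

- finite sets of agents, atoms and actions, and a set $St$ of $n$ states;
- a rational degree $\ell(v,p)\in[0,1]$ for each state $v$ and atom $p$;
- a nonempty set of available actions for each agent and state;
- a table giving the successor of each state under each available joint action;
- an endowment $res(a)\in\mathbb N$ for each agent $a$, and a cost in $\mathbb N$ for each action of $a$.

Numbers are written in binary.

A *move* $\alpha$ of a coalition $A$ at $v$ is a tuple of available actions, one per member. The set of its possible successors is $\mathrm{Post}(v,\alpha)$. Put $d=|A|+1$. The *cost* $c(\alpha)\in\mathbb N^d$ lists the costs of the members and their sum. Given a joint bound $b$, the *budget* is $r=((res(a))_{a\in A},b)$. In asymptotic bounds we take $d\ge2$ and $0<\varepsilon\le1$.

**Definition 2.** $G$ is *transparent* for $A$ if

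1. any two states differ in the degree of some atom, and
2. any two moves of $A$ that can lead to the same state have the same cost.

Guards read only the atoms of the visited states, so transparency says that agents can observe where they are and what they have just paid. Any rfCGS becomes transparent, at polynomial cost, if the last joint action is stored in the state and each state gets its own atom. This does not change what unrestricted strategies achieve, although it may help natural ones.

### 2.2 Natural Strategies

A *condition* is a Boolean combination of tests $p\ge t$, such as the test $\mathit{dist}\ge0.5$ used by Aruta et al. (2025). A *guard* is a regular expression over conditions. A sequence of states *matches* a guard if it satisfies, position by position, some word of the same length in the language of the guard.

A *natural strategy with recall* gives each member of $A$ an ordered list of guard–action pairs. The member follows the first rule whose guard matches the history and whose action is available. The *complexity* of the strategy is the total number of symbols in its guards, a test counting as one symbol. An *unrestricted* strategy is any function from histories to moves.

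In a transparent model, each state $v$ is defined by a condition $\chi_v$ of size $O(n)$. Hence each set of states is defined by a condition of size $O(n^2)$.

## 3 HUMANATL[F]

**Syntax.** Formulas are built from atoms, connectives $f:[0,1]^m\to[0,1]$ taken from a set $\mathcal F$, and strategic formulas $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\gamma$. The *goal* $\gamma$ is $\mathbf X\varphi_1$, $\varphi_1\mathbf U\varphi_2$ or $\varphi_1\mathbf R\varphi_2$.

**Semantics.** The original definition leaves implicit when costs stop being charged. Its examples charge them until the goal is settled, and we adopt this reading. For a play $v_0\alpha_0v_1\alpha_1\cdots$, let $\beta_j=1$ if $\sum_{i<j}c(\alpha_i)\le r$, and $\beta_j=0$ otherwise. Viewing $\varphi_1,\varphi_2$ as functions $St\to[0,1]$, the *degree* of the play is

$$
\begin{aligned}
\mathbf X\varphi_1:&\quad \min\{\beta_1,\varphi_1(v_1)\},\\
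\varphi_1\mathbf U\varphi_2:&\quad \max_j\ \min\{\beta_j,\ \varphi_2(v_j),\ \min_{i<j}\varphi_1(v_i)\},\\
\varphi_1\mathbf R\varphi_2:&\quad \min_j\ \max\{\min\{\beta_j,\varphi_2(v_j)\},\ \max_{i<j}\varphi_1(v_i)\}.
\end{aligned}
$$

A strategy *enforces* $q$ from $v$ if all its plays from $v$ have degree at least $q$. The value of the strategic formula at $v$ is $\mathrm{val}^k_r(v)$, the largest degree enforced by a natural strategy of complexity at most $k$. We write $\mathrm{val}_r(v)$ for the same quantity over unrestricted strategies. Each of these is $0$ or a value of $\varphi_1$ or $\varphi_2$.

**Example 1.** Two drones have $B$ energy units each. In each of $B$ rounds an opponent jams one drone, which costs that drone one unit. The drones then meet and share a delivery. They choose $y\in\{0,\dots,B\}$, the first pays $B-y$, and the second pays $y$. They stay within budget exactly when $y$ is the number of times that the first drone was jammed. A memoryless strategy must fix $y$ in advance, and so needs batteries of size at least $3B/2$.

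## 4 MODEL CHECKING

We first treat unrestricted strategies. The input consists of $G$, $A$, $b$ and a goal whose operands are given as tables. Let $I$ be its length.

**Theorem 1.** *For every rfCGS and goal, one can compute deterministically, in time $(d/\varepsilon)^{O(d)}I^{O(1)}$, a function $\nu:St\to[0,1]$ such that*
$$\mathrm{val}_r\ \le\ \nu\ \le\ \mathrm{val}_{(1+\varepsilon)r}.$$

For $\mathbf X$ we compute $\nu=\mathrm{val}_r$ by inspecting the moves. The rest of the section treats $\mathbf U$ and $\mathbf R$. Decreasing $\varepsilon$ by at most a factor of two, we assume that $1/\varepsilon$ is an integer. We set

$$M=\frac{4n}{\varepsilon},\qquad K=\frac{16}{\varepsilon^2},\qquad \delta=\frac1{32Kd},\qquad \Gamma=\{g\in\delta\mathbb N^d: g\le1+\varepsilon/2\},\qquad \eta=\frac{\delta^2}{|\Gamma|}.$$

The grid $\Gamma$ has $(d/\varepsilon)^{O(d)}$ points, independently of $n$.

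### 4.1 Reduction to Safety

Fix a degree $q>0$ and define two disjoint sets of states.

- For $\mathbf U$, let $\mathit{Win}=\{\varphi_2\ge q\}$ and $\mathit{Lose}=\{\varphi_1<q,\ \varphi_2<q\}$.
- For $\mathbf R$, let $\mathit{Win}=\{\varphi_1\ge q,\ \varphi_2\ge q\}$ and $\mathit{Lose}=\{\varphi_2<q\}$.

A move is *admissible* if $c(\alpha)\le r$. We add to $\mathit{Lose}$ the states outside $\mathit{Win}$ that have no admissible move. States in neither set are *active*.

The *normalized cost* of an admissible move has entries $\bar c_i(\alpha)=\lceil Mc_i(\alpha)/r_i\rceil/M$, with $0/0=0$. For $\mathbf U$, we also replace zero entries by $1/M$. Thus $\bar c(\alpha)\le1$. The *load* of a finite play is the sum of its normalized costs.

A play is *$t$-safe* if, up to and including its first visit to $\mathit{Win}$ (forever, if there is none), it uses admissible moves, avoids $\mathit{Lose}$, and has load at most $t$. A strategy is $t$-safe from $v$ if all its plays from $v$ are.

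**Lemma 1.**
*(a) If $\mathrm{val}_r(v)\ge q$, then some strategy is $(1+\varepsilon/4)$-safe from $v$.*
*(b) A strategy that is $(1+\varepsilon)$-safe from $v$ enforces $q$ from $v$ with budget $(1+\varepsilon)r$.*

*Proof.* (a) We remove cycles, as Brihaye and Goeminne (2023) do for reachability. Let $Y(v)$ be the set of integer budgets $y\le r$ with which $q$ can be enforced from $v$. It is empty on $\mathit{Lose}$. For active $v$ and $y\in Y(v)$, choose the first move $\alpha$ of a witnessing strategy. Then $\alpha$ is admissible, and $y-c(\alpha)\in Y(v')$ for all $v'\in\mathrm{Post}(v,\alpha)$. For $\mathbf U$, choose a witness that minimizes the worst-case number of steps to $\mathit{Win}$. This number is finite by König's lemma, and it is smaller for $(v',y-c(\alpha))$ than for $(v,y)$.

Play these moves while keeping $y$ minimal in $Y(v)$. That is, start with a minimal element, and after each move pass to a minimal element of $Y(v')$ below $y-c(\alpha)$. If a state recurs before $\mathit{Win}$, its two vectors are comparable and minimal, hence equal. So $y$ was constant in between, and all the moves in between were free. For $\mathbf U$ this is impossible, because the step count would have decreased.

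In both cases, the moves with $\bar c\ne0$ are made at distinct states, so there are at most $n$ of them. Each entry of the load is therefore at most $1+n/M=1+\varepsilon/4$.

(b) We have $c_i\le r_i\bar c_i$, so the budget $(1+\varepsilon)r$ is respected up to the first visit to $\mathit{Win}$. This proves the claim for $\mathbf R$. For $\mathbf U$, every move adds at least $1/M$ to the load, so $\mathit{Win}$ is reached. ∎

### 4.2 A Coarse Table

Tracking the load exactly would take about $M^d$ values. We round it randomly to the grid instead.

For a move with $\bar c=\bar c(\alpha)$, let $Z_\alpha\in\delta\mathbb N^d$ round each entry of $\bar c$ independently to a neighbouring multiple of $\delta$, preserving its mean. An entry $\delta(j+\theta)$ with $j\in\mathbb N$ and $0\le\theta<1$ gets variance $\delta^2\theta(1-\theta)$. Together with Markov's inequality, this gives

$$\mathbb E Z_\alpha=\bar c,\qquad \mathbb E|Z_\alpha-\bar c|^2\le\delta|\bar c|_1,\qquad \Pr[Z_\alpha\neq0]\le|\bar c|_1/\delta.\tag{1}$$

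Let $Q=M/(K\delta)=32dM$, and let $\lceil\cdot\rceil_Q$ round up to a multiple of $1/Q$. We define a table $T:St\times\delta\mathbb N^d\to[0,1]$. Put $T(v,g)=1$ if $v\in\mathit{Lose}$ or $g\notin\Gamma$. Put $T(v,g)=0$ if $v\in\mathit{Win}$ and $g\in\Gamma$. The remaining entries form the least solution of

$$T(v,g)=\min_{\alpha\text{ admissible}}\ \max_{v'\in\mathrm{Post}(v,\alpha)}\big\lceil\mathbb E\,T(v',g+Z_\alpha)\big\rceil_Q.\tag{2}$$

Let $\alpha(v,g)$ be a move attaining the minimum. The right-hand side is monotone, so iteration from $0$ reaches the least solution within $nQ|\Gamma|$ rounds. Each expectation has at most $2^d$ terms. The total time is $(d/\varepsilon)^{O(d)}I^{O(1)}$.

**Lemma 2.** *If $\mathrm{val}_r(v)\ge q$, then $T(v,0)\le1/8$.*

*Proof.* Let $W(v)$ be the set of $y\in\frac1M\mathbb N^d$ such that some strategy is $(1+\varepsilon/4)$-safe from $v$ when the load starts at $y$. Such vectors satisfy $y\le1+\varepsilon/4$, so $|y|_1\le2d$. Define

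$$V(v,g)=\min\Big\{1,\ \min_{y\in W(v)}K\big(|g-y|^2+2\delta(2d-|y|_1)\big)\Big\}\ \ge 0.$$

On $\mathit{Lose}$ we have $V=1$, since $W(v)$ is empty. For $g\notin\Gamma$ we have $V=1$, since $|g-y|>\varepsilon/4$. So the initial table is at most $V$. We show that an iteration of (2) preserves this.

Let $v$ be active, and let $V(v,g)<1$ be attained at $y$. Some admissible $\alpha$ satisfies $y+\bar c\in W(v')$ for all $v'\in\mathrm{Post}(v,\alpha)$. Using $y+\bar c$ in the definition of $V(v',\cdot)$ and applying (1), we get

$$\mathbb E\,V(v',g+Z_\alpha)\le V(v,g)+K\delta|\bar c|_1-2K\delta|\bar c|_1=V(v,g)-K\delta|\bar c|_1.$$

If $\bar c=0$, then $Z_\alpha=0$ and the rounding in (2) has no effect. Otherwise the rounding adds at most $1/Q=K\delta/M\le K\delta|\bar c|_1$. Hence $T\le V$.

Finally, if $\mathrm{val}_r(v)\ge q$, then $0\in W(v)$ by Lemma 1(a). So $T(v,0)\le4K\delta d=1/8$. ∎

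### 4.3 Playing from the Table

We now turn the table into a deterministic strategy. For use in Section 5, we let it work with inexact data.

An *error family* assigns to each $g\in\Gamma$ a function $e_g$ on finite plays with admissible moves, such that:

1. $e_g=0$ on plays consisting of one state;
2. $e_g$ never decreases when the play is extended;
3. $e_g\le\eta$ on plays of load at most $3$.

For a finite play $h$ with last state $v$ and load $x$, the *score* of $g$ is

$$S(h,g)=T(v,g)+K|x-g|^2+2Ke_g(h).$$

A strategy is *aiming* if, whenever the play has visited only active states, it plays $\alpha(v,g)$ for some $g\in\Gamma$ of least score.

**Lemma 3.** *If $T(v_0,0)\le1/8$, then for every error family, every aiming strategy is $(1+\varepsilon)$-safe from $v_0$.*

*Proof.* Put

$$\Phi(h)=\min_{g\in\Gamma}S(h,g),\qquad \Psi(h)=\tfrac18+3K\delta|x|_1+2K\sum_{g\in\Gamma}e_g(h).$$

If $x\le3$, then $\Psi(h)\le\frac18+\frac9{32}+2K\delta^2<\frac12$. We prove by induction, up to the first visit to $\mathit{Win}$, that $x\le3$ and $\Phi(h)\le\Psi(h)$. Initially this follows by taking $g=0$.

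Assume that it holds for $h$, and let $g$ have least score. Since $S(h,g)<1$, we have $v\notin\mathit{Lose}$ and $|x-g|<\varepsilon/4$. Hence $x\le1+\varepsilon$, so the invariant implies safety.

Suppose that $v$ is active and that the strategy plays $\alpha=\alpha(v,g)$. Let $h'$ be the resulting play and $v'$ its last state. Its load is $x+\bar c\le3$. Extend the score to points outside $\Gamma$ by giving them error $0$. Their score is at least $1$, so

$$\min\{1,\Phi(h')\}\le\mathbb E\,S(h',g+Z_\alpha).$$

By (2), (1) and the properties of the errors,

$$
\begin{aligned}
\mathbb E\,T(v',g+Z_\alpha)&\le T(v,g),\\
\mathbb E\,|x+\bar c-g-Z_\alpha|^2&\le|x-g|^2+\delta|\bar c|_1,\\
\mathbb E\,e_{g+Z_\alpha}(h')&\le e_g(h')+\eta|\bar c|_1/\delta\le e_g(h')+\delta|\bar c|_1.
\end{aligned}
$$

Therefore

$$\min\{1,\Phi(h')\}\le\Phi(h)+3K\delta|\bar c|_1+2K\big(e_g(h')-e_g(h)\big)\le\Psi(h').$$

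The last step uses that no error decreases. Since $\Psi(h')<1$, we get $\Phi(h')\le\Psi(h')$. ∎

*Proof of Theorem 1.* Compute the table for each of the at most $2n$ positive values $q$ of $\varphi_1$ and $\varphi_2$. Let $\nu(v)$ be the largest $q$ whose table satisfies $T(v,0)\le1/8$, or $0$ if there is none. Lemma 2 gives $\mathrm{val}_r\le\nu$. Lemma 3 with all errors zero, followed by Lemma 1(b), gives $\nu\le\mathrm{val}_{(1+\varepsilon)r}$. ∎

## 5 STRATEGY SYNTHESIS

We now show that an aiming strategy can be written as a short list of rules.

**Theorem 2.** *There is a bound*
$$k^*=2^{O((d\log(d/\varepsilon))^3)}\,n^{19}$$
*such that, for every rfCGS that is transparent for $A$ and every goal,*
$$\mathrm{val}_r\ \le\ \nu\ \le\ \mathrm{val}^{k^*}_{(1+\varepsilon)r}.$$
*Given a state $v$, a randomized algorithm running in time $2^{O((d\log(d/\varepsilon))^3)}I^{O(1)}$ outputs a natural strategy of complexity at most $k^*$. With probability at least $1-2^{-n}$, this strategy enforces $\nu(v)$ from $v$ with budget $(1+\varepsilon)r$.*

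The starting point is the identity $|x-g|^2=|x|^2-2g\cdot x+|g|^2$. The term $|x|^2$ is common to all scores. So a rule for $g$ needs to estimate only the number $g\cdot x$, and rule priority can perform the minimization. We first build small expressions for such estimates. We then make their errors monotone, as Lemma 3 requires.

### 5.1 Small Expressions for Approximate Sums

In this subsection and the next, a *word* is a finite sequence of natural numbers, and its *weight* $\mathrm{wt}$ is their sum. A *template* is a finite sequence $(t_1,\dots,t_j)$ of positive rationals. A word *matches* it if the word has a subsequence $a_1,\dots,a_j$ with $a_i\ge t_i$ for all $i$.

A *pattern* is built from one-entry templates $\langle t\rangle$, its *leaves*, by union and concatenation. It denotes a finite nonempty set of templates, and a word matches the pattern if it matches one of them. Its *size* is the number of leaves. It has *mass* $\theta$ if all its templates sum to $\theta$.

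**Proposition 1.** *Let $\Theta\ge2$ be an integer and let $\rho_0\in(0,1]$ be rational. One can sample a pattern of mass $\Theta$ and size at most $\Theta^8\,2^{O(\log^3(2/\rho_0))}$ such that, with probability at least $1-2^{-\Theta}$, every word of weight at least $(1+2\rho_0)\Theta$ matches it. The time is polynomial in this size bound and the length of $\rho_0$.*

*Proof.* The construction has two modes. If large letters carry little weight, a random cut splits the word almost without loss. Otherwise we account for the large letters directly. This is expensive, but it increases the relative slack on the rest of the word, and so it can happen only a few times.

*Construction.* Put $L(\theta)=\max\{0,\lceil\log_{3/2}\theta\rceil\}$ and $\kappa=\rho_0/L(\Theta)$. Let $N$ be the least integer of the form $3\cdot2^m$ with $N\ge4500/(\kappa\rho_0)$. For $0<\theta\le\Theta$ and $\rho_0\le\rho\le13$, let

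$$\lambda(\theta,\rho)=1+\rho+\kappa L(\theta)\le15.$$

We define a random pattern $E(\theta,\rho)$ of mass $\theta$. All recursive calls use independent randomness. If $\theta\le1$, the pattern is $\langle\theta\rangle$. Otherwise it is the union of the following.

- Six independent *splits* $E(t\theta,\rho)\cdot E((1-t)\theta,\rho)$, each with $t$ uniform among the $N/3$ multiples of $1/N$ in $[1/3,2/3)$.
- A pattern $C_N$, defined as follows. For $1\le i\le N$, let $F_i=\langle i\theta/N\rangle$ if $\rho\ge12$. If $\rho<12$, let $F_i$ be the union of this leaf and $\lceil\log_2 2N\rceil$ copies of $E(i\theta/N,\,25\rho/24)$. Omitting factors $C_0$, set
$$C_i=\bigcup_{0\le a,a'\le i/2,\ \ a+a'<i}C_a\cdot F_{i-a-a'}\cdot C_{a'}.$$

The pattern $C_i$ contains $F_{i_1}\cdots F_{i_j}$ whenever $i_1+\dots+i_j=i$. To see this, split at the first term where the partial sum exceeds $i/2$, and use induction. This recursion has depth $O(\log N)$, so $C_N$ has $N^{O(\log N)}$ occurrences of the patterns $F_i$.

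*Correctness for one word.* Write $\lambda=\lambda(\theta,\rho)$. We claim that each fixed word of weight at least $\lambda\theta$ matches $E(\theta,\rho)$ with probability at least $1/2$. We argue by induction along the recursion. If $\theta\le1$, the word has a nonzero letter, and this letter is at least $\theta$.

Let $\theta>1$. Give each letter a real *length*, at most its value, so that the lengths sum to $\lambda\theta$. Call a letter *long* if its length exceeds $\kappa\theta/3$. There are at most $45/\kappa$ long letters.

*Case 1: the long letters have total length at most $\lambda\theta/12$.* Lay out the letters as consecutive closed intervals covering $[0,\lambda\theta]$. The point $t\lambda\theta$ lies in a long letter for at most $N/12+45/\kappa\le N/6$ choices of $t$. So it lies in no long letter with probability at least $1/2$.

In that event, delete a letter containing the point. Since $1/3\le t\le2/3$, we have $L(t\theta)\le L(\theta)-1$, and the part to the left has weight at least

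$$t\lambda\theta-\kappa\theta/3\ \ge\ (\lambda-\kappa)\,t\theta\ \ge\ \lambda(t\theta,\rho)\,t\theta.$$

The same holds on the right with $1-t$ in place of $t$. By induction, the word matches each split with probability at least $1/8$. It fails all six with probability at most $(7/8)^6<1/2$.

*Case 2: the long letters have total length more than $\lambda\theta/12$.* Cut the word into at most $91/\kappa$ *pieces*, namely the long letters and the maximal blocks of other letters. Put $\lambda'=\lambda+\rho/24$. We give each piece a *credit*. A long letter gets its length. A block gets its length divided by $\lambda'$ if $\rho<12$, and $0$ otherwise.

If $\rho\ge12$, the total credit is at least $13\theta/12$. If $\rho<12$, it is at least

$$\lambda\theta\Big(\frac1{12}+\frac{11}{12\lambda'}\Big)=\theta\,\frac{\lambda}{\lambda'}\Big(1+\frac{\lambda'-1}{12}\Big)\ge\theta\,\frac{1+\rho/12}{1+\rho/24}.$$

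In both cases it is at least $(1+\rho_0/36)\theta$. Rounding each credit down to a multiple of $\theta/N$ loses at most $91\theta/(\kappa N)<\rho_0\theta/36$ in total. After lowering the credits further, the nonzero ones are $i_1\theta/N,\dots,i_j\theta/N$ with $i_1+\dots+i_j=N$.

A long letter with credit $i\theta/N$ matches $F_i$. A block with that credit has weight at least $\lambda' i\theta/N$, and $\lambda'\ge\lambda(i\theta/N,25\rho/24)$. By induction, it fails to match $F_i$ with probability at most $1/(2N)$. Since $j\le N$, the word matches $F_{i_1}\cdots F_{i_j}$, and hence $C_N$, with probability at least $1/2$. This proves the claim.

*Size.* Let $s(L,j)$ be the largest possible size when $L(\theta)\le L$ and at most $j$ increases of $\rho$ remain. Then $s(0,j)=1$. With the convention $s(L,-1)=1$, we have

$$s(L,j)\le12\,s(L-1,j)+H\,s(L,j-1),\qquad H=N^{O(\log N)}.$$

By induction, $s(L,j)\le13^L(13H)^{j+1}$. For $E(\Theta,\rho_0)$ we have $13^L\le13\,\Theta^{6.33}$, $j=O(\log(2/\rho_0))$, and $\log N=O(\log(2/\rho_0)+\log\log4\Theta)$. Hence

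$$(j+1)\log(13H)=O\big(\log^3(2/\rho_0)+(\log\log4\Theta)^3\big),$$

and the size is at most $\Theta^7\,2^{O(\log^3(2/\rho_0))}$.

*All words at once.* Output the union of $4\Theta$ independent copies of $E(\Theta,\rho_0)$. Note that $\lambda(\Theta,\rho_0)=1+2\rho_0$. Matching is preserved when letters are inserted or increased. So it suffices to consider words of positive integers of weight exactly $\lceil(1+2\rho_0)\Theta\rceil\le3\Theta$. There are at most $2^{3\Theta}$ of them, and each fails with probability at most $2^{-4\Theta}$. A union bound gives the stated probability, and running the recursion directly meets the time bound. ∎

### 5.2 Monotone Errors

An estimate whose error rises and falls could be exploited repeatedly by the opponents. We avoid this by using the prefixes of a single pattern.

Let $E$ be a pattern of mass $\Theta$. Every subpattern of $E$ then has a mass as well. For a leaf occurrence $o$, follow the path from the root to $o$. Collect, in order, the left factors of those concatenations at which the path turns right. Let $P_o$ be their concatenation followed by $o$, and let $\theta_o$ be its mass.

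Each $P_o$ is no larger than $E$. By structural induction, the templates of the patterns $P_o$ are exactly the nonempty prefixes of the templates of $E$. We add one more index $o$ for the empty template, with $\theta_o=0$. For a word $\omega$, define

$$\mu(\omega)=\max\{\theta_o:\omega\text{ matches }P_o\},\qquad e(\omega)=\mathrm{wt}(\omega)-\mu(\omega).$$

**Lemma 4.** *Suppose that every word of weight at least $\Theta+\Delta$ matches $E$, where $\Theta,\Delta\in\mathbb N$. Then $e$ vanishes on the empty word, never decreases when a letter is appended, and is at most $\Delta$ on words of weight at most $\Theta$.*

*Proof.* The first claim is immediate. If $\omega a$ matches a prefix $(t_1,\dots,t_j)$, then either $\omega$ matches it too, or $\omega$ matches $(t_1,\dots,t_{j-1})$ and $a\ge t_j$. Thus
$$\mu(\omega a)\le\mu(\omega)+a,$$
which is the second claim. For the third, append the letter $a=\Theta+\Delta-\mathrm{wt}(\omega)$. Then $\mu(\omega a)=\Theta$, so $e(\omega)\le e(\omega a)=\Delta$. ∎

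### 5.3 The Rule List

*Proof of Theorem 2.* For $\mathbf X$, one rule with guard $\top^*\chi_v$ per state and agent suffices. The same is true when the degree to be enforced is $0$. Otherwise let $v_0$ be the starting state, and use the table for $q=\nu(v_0)$.

*Weights.* By transparency, all admissible moves leading to a state $v$ have the same normalized cost. Call it $\bar c(v)$, and put $\bar c(v)=0$ if there is no such move. Let $\sigma=M/\eta$. For $g\in\Gamma$, define
$$w_g(v)=\sigma\,g\cdot\bar c(v).$$
This is a natural number, because $g\cdot\bar c(v)$ is a multiple of $\delta/M$ and $\sigma\delta/M=|\Gamma|/\delta$ is an integer. Applied letter by letter, $w_g$ maps state sequences to words.

*Guards.* Apply Proposition 1 with $\Theta=6d\sigma$ and $\rho_0=\eta/(12d)$, so that $2\rho_0\Theta=M$. With probability at least $1-2^{-\Theta}\ge1-2^{-n}$, the resulting pattern $E$ satisfies the hypothesis of Lemma 4 with $\Delta=M$. Assume that it does.

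Translate $P_o$ into a guard $R_{g,o}$ by replacing each leaf $\langle t\rangle$ with $\top^*\xi\,\top^*$, where the condition $\xi$ defines the set $\{v:w_g(v)\ge t\}$. The empty template becomes $\top^*$. A state sequence $u$ matches $R_{g,o}$ exactly when $w_g(u)$ matches $P_o$.

*Rules.* The list has three parts.

1. For each active $v$, the rule $(\chi_v,\ \alpha(v,g))$, where $g\in\Gamma$ minimizes $T(v,g)+K|g|^2$.
2. For all active $v$, all $g\in\Gamma$ and all $o$, the rule $(\top\cdot R_{g,o}\cdot\chi_v,\ \alpha(v,g))$. These rules are sorted by increasing *key*
$$T(v,g)+K|g|^2-\frac{2K}{\sigma}\big(w_g(v)+\theta_o\big).\tag{3}$$
3. For each state $v$, the guard $\top^*\chi_v$ with any move at $v$.

Every member of $A$ uses this list with its own component of each move. Each guard ends in some $\chi_v$, so the action of a matching rule is always available, and all members select the same rule. Part 3 covers every history.

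*Correctness.* For a play $h$ with state sequence $v_0\,u\,v$, put $e_g(h)=e(w_g(u))/\sigma$. Put $e_g=0$ on plays with one state. The load $x$ of $h$ satisfies

$$\sigma\,g\cdot x=\mathrm{wt}(w_g(u))+w_g(v).$$

If $x\le3$, this is at most $6d\sigma=\Theta$, and Lemma 4 gives $e_g(h)\le M/\sigma=\eta$. The other two properties of an error family also follow from Lemma 4.

Let $v$ be active. Among the rules of Part 2 for a given $g$ that match $v_0\,u\,v$, the least key is

$$T(v,g)+K|g|^2-\frac{2K}{\sigma}\big(w_g(v)+\mu(w_g(u))\big)=S(h,g)-K|x|^2.$$

So the first matching rule belongs to a point of least score. Part 1 does the same for the history with one state. The strategy is therefore aiming. By Lemmas 3 and 1(b), it enforces $q$ with budget $(1+\varepsilon)r$.

*Size.* We have $\Theta=n\,(d/\varepsilon)^{O(d)}$ and $\log(2/\rho_0)=O(d\log(d/\varepsilon))$. So $E$ has size $s\le n^8\,2^{O((d\log(d/\varepsilon))^3)}$. Each member has $O(n|\Gamma|s)$ rules, each of size $O(n^2s)$. This gives the bound $k^*$ and the running time. ∎

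Algorithm 1 collects the steps of the proof.

> **Algorithm 1: Synthesis with a budget margin, for until and release goals**
>
> 1. For each candidate degree $q$, solve (2) by iteration.
> 2. Keep the table of the largest $q$ with $T(v_0,0)\le1/8$. If there is none, return Part 3 alone.
> 3. Sample the pattern $E$ and form its prefixes $P_o$.
> 4. Return Part 1, then Part 2 sorted by (3), then Part 3.

The result extends to nested formulas. Call a formula *positive* if every connective is nondecreasing in each argument that contains a strategic operator. Let $[\![\varphi]\!]_t$ be the value of $\varphi$ when all budgets are multiplied by $t$. Let $[\![\varphi]\!]^\infty_t$ be the corresponding value with unrestricted strategies.

**Corollary 1.** *Let $\varphi$ be positive, with coalitions of at most $d-1$ agents and all complexity bounds at least $k^*$. Let $G$ be transparent for these coalitions. Then one can deterministically compute $\nu_\varphi$ with*
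$$[\![\varphi]\!]_1\le[\![\varphi]\!]^\infty_1\le\nu_\varphi\le[\![\varphi]\!]_{1+\varepsilon}.$$
*Apart from evaluating connectives and comparing degrees, the time is $(d/\varepsilon)^{O(d)}(|G|+|\varphi|)^{O(1)}$.*

*Proof.* Work bottom-up. At each strategic operator, apply Theorem 1 to the functions already computed for its operands. That algorithm uses only the order of their values. The degree of a play is nondecreasing in the operands, so the inequalities follow by induction from Theorem 2 and positivity. ∎

## 6 LOWER BOUNDS

We show that Theorem 2 needs both the margin and an exponential dependence on $d$.

**Theorem 3.** *For all $m,l\ge1$, there is a transparent rfCGS with $O(ml)$ states, a coalition of $2m$ agents and a crisp reachability goal with the following properties. An unrestricted strategy achieves the goal with budget $r$. For $0\le\varepsilon\le4^{-l}$, every natural strategy that achieves it with budget $(1+\varepsilon)r$ has complexity $\Omega(2^{ml/2})$.*

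Taking $m=1$ and $\varepsilon=0$ gives complexity $2^{\Omega(n)}$ for two agents with exact budgets. Taking $\varepsilon=4^{-l}$ gives $(1/\varepsilon)^{\Omega(d)}$ on models with only $O(d\log(1/\varepsilon))$ states.

*Proof.* The agents are $a_j^0,a_j^1$ for $1\le j\le m$. Each has endowment $B=4^l-1$, and $b=2mB$. A bit string $z=(z_{j,i})$, with $0\le i<2l$, encodes the numbers $X_j(z)=\sum_i2^iz_{j,i}$. Split its positions into two halves, and let $\mathrm{IP}(z)$ be the inner product of the halves modulo $2$. The game has three stages.

1. The opponent announces $z$, one half after the other. After each bit $z_{j,i}$, a forced move makes $a_j^{z_{j,i}}$ pay $2^i$.
2. Agent $a_1^0$ announces a bit $y$.
3. Agent $a_1^0$ announces a string $z'$, alternating between the halves. After each bit $z'_{j,i}$, a forced move makes $a_j^{1-z'_{j,i}}$ pay $2^i$.

All other actions are free, and the goal is reached exactly when $\mathrm{IP}(z')=y$. A state stores the current position and the last joint action. In Stage 3 it also stores $y$, the partial inner product and one pending bit. This gives $O(ml)$ states, and one atom per state makes the model transparent.

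The agents of pair $j$ pay $B+X_j(z)-X_j(z')$ and $B-X_j(z)+X_j(z')$. Since $\varepsilon B<1$, the budgets are respected exactly when $z'=z$. So the coalition can win, and every winning strategy announces $y=\mathrm{IP}(z)$.

The history before Stage 2 is a concatenation of two parts, each determined by one half of $z$. A guard of size $t$ has a nondeterministic automaton with $O(t)$ states. Grouping accepting runs by their state between the two parts, we see that the matching pairs of halves form a union of $O(t)$ rectangles. A strategy of complexity $k$ thus yields an ordered list of $s=O(k)$ labelled rectangles covering all pairs, in which the first rectangle containing a pair gives its inner product.

We finish with the rectangle argument of Impagliazzo and Williams (2010). Let $D=2^{ml}$, and start with all $D$ rows and $D$ columns. Go through the list in order. If the current rectangle has fewer than $D/(2s)$ surviving rows, delete these rows. Otherwise, if it has fewer than $D/(2s)$ surviving columns, delete these columns. Otherwise, stop.

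The process must stop at some rectangle, since otherwise a surviving pair would be uncovered. The surviving part of this rectangle meets no earlier rectangle. It is therefore monochromatic, and its area is at least $D^2/(4s^2)$. By Lindsey's lemma, the sum of $(-1)^{\mathrm{IP}}$ over a rectangle of area $a$ is at most $\sqrt{aD}$ in absolute value. So monochromatic rectangles have area at most $D$, and $s\ge\sqrt D/2$. ∎

For comparison, we record what a known streaming bound says about deterministic finite-state controllers.

**Proposition 2.** *For all $m\ge1$ and $B\ge3m$, there is a transparent rfCGS with $O(mB)$ states in which $2m$ agents can reach a target with budget $r$, but every finite-state controller that does so with budget $\frac43r$ has $B^{\Omega(m)}$ memory states.*

*Proof.* Wang (2024, Theorem 1.7) proves the following for $B\ge3m$. A read-once branching program that reads $B$ vectors from $\{0,1\}^m$ and estimates each coordinate sum within $B/3$ has width $B^{\Omega(m)}$.

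Take $m$ pairs of drones as in Example 1, with $b=2mB$. In each round the opponent jams one drone of each pair in turn. Intermediate states display the payments, and each round ends in a state that depends only on the round number. The pairs then choose $y_1,\dots,y_m$ in turn. Each state has its own atom.

With budget $\frac43r$, each $y_j$ must be within $B/3$ of the number of jams of the first drone of pair $j$. These choices depend only on the memory of the controller after the last round. Its memory states at the ends of the rounds therefore form the layers of such a branching program. ∎

## 7 CONCLUSION

In transparent models, any fixed budget margin lets natural strategies of polynomial size match arbitrary strategies, for any fixed number of agents and with no loss of truth degree. The exponent depends on neither the number of agents nor the margin, and the strategies are found without enumeration. Exact budgets can force exponential size, and explicit finite-state controllers need an exponent that grows with the coalition.

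These bounds are asymptotic. We have not optimized the exponent $19$, and we do not claim that the resulting lists are short enough for people to use. Three questions remain open: whether the pattern of Proposition 1 can be built deterministically at the same cost, whether the factor depending on $d$ and $\varepsilon$ can be lowered to $(d/\varepsilon)^{O(d)}$, and whether Theorem 2 holds when states do not reveal the cost of the last move.
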